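# A Dimension-Free Mignot Theorem and the Multipliers of the Supremum of Convex Functions

Claude

*Autonomous unpublished manuscript*

We prove that a monotone operator on $\mathbb R^p$ with range in a bounded set $K$ is globally calm, with constant $M$, outside a set of standard Gaussian measure at most $C_0\,w(K)/M$. Here $w(K)$ is the Gaussian width and $C_0$ is an absolute constant. This yields an extension of Mignot's theorem to separable Banach spaces with a Gaussian measure: a monotone operator is Fréchet differentiable at almost every interior point of its domain, when increments and values are both restricted to the Cameron–Martin space. It also yields an error bound for the approximate multipliers in the Hantoute–López formula, for suprema with bounded domain and data subject to a Gaussian perturbation.

*Keywords:* Monotone operator, supremum function, calmness, error bound, Gaussian width

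*2020 Mathematics Subject Classification:* 47H05, 46G05, 52A41, 90C31, 90C34

## 1. Introduction

Let $f:=\sup_{t\in T}f_t$, where the $f_t$ are proper lower semicontinuous (lsc) convex functions on $\mathbb R^p$ and $T$ is arbitrary. Extending results of Valadier [20] and Volle [21], Hantoute and López [11, Proposition 4.1] proved that, for every $z\in\operatorname{dom}f$,

$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\big\{\cup_{t\in T_\varepsilon(z)}\partial_\varepsilon f_t(z)\big\}+\mathrm N_{\operatorname{dom}f}(z)\Big),\tag{1}$$

where $T_\varepsilon(z):=\{t\in T: f_t(z)\ge f(z)-\varepsilon\}$. Later work has extended (1) to locally convex spaces and has expressed the normal cone through the data ([12], [10]).

Formula (1) provides approximate multipliers without any qualification condition. It does not tell us whether they converge, or how far from a solution a point that possesses them can be. No rate holds for all data. One can ask for a rate that holds for most data, and for its dependence on the number of variables and functions.

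The mapping which sends the data to the solution and its multipliers is monotone, but in general it is not a subdifferential (Example 5.3). The question is therefore one about monotone operators. Mignot [14] proved that a maximal monotone operator on $\mathbb R^p$ is differentiable almost everywhere in the interior of its domain (see also [1]). This is a qualitative and finite-dimensional statement. In Hilbert space it fails even for subdifferentials ([6], [22]).

More is known in the convex case. Bogachev and Goldys [6] estimated second derivatives of convex functions on spaces with measures. Wang [22] characterized the separable Banach spaces in which continuous convex functions have dense sets of points of second-order Gâteaux differentiability. Carlier, Delalande and Mérigot [9] bounded the size of nearly singular sets, with constants depending on the dimension. Closest to our work, Ota [15] obtained sharp bounds and an ellipsoidal limit for near-maximizers of Gaussian processes, which in our terms concern subdifferentials of suprema of affine functions. For operators without a potential we know of no earlier dimension-free calmness estimate, and of no almost everywhere Fréchet differentiability theorem in infinite dimensions. We prove one of each.

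The paper is organized as follows. Section 2 treats firmly nonexpansive mappings. Section 3 contains the main result, Theorem 3.1, which bounds the Gaussian measure of the set where a monotone operator with bounded range is not calm. Proposition 3.2 shows that this bound is asymptotically optimal up to an absolute factor, and Corollary 3.3 turns it into an error bound for perturbed monotone inclusions with bounded domain. In Section 4 we prove Mignot's theorem along the Cameron–Martin space (Theorem 4.1). In Section 5 we return to (1). For a bounded domain and Gaussian perturbations of the data, Proposition 5.1 gives the rate $\sqrt\varepsilon$ for the point and for prescribed moments of the multipliers.

Three ideas are borrowed. The reduction to the resolvent, combined with the area formula, comes from [14] and [1]. The Ornstein–Uhlenbeck semigroup and its maximal functions were used in [2] and [18] to compare the values of a Sobolev function at two typical points. The splitting of a Gaussian vector into a finite-rank part and a small remainder is used in the same way in [15]. The new step is Lemma 2.1, where monotonicity allows us to compare a typical point with *every* other point.

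We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\sigma_K$ for the support function of $K$. The standard Gaussian measure on $\mathbb R^p$ is $\gamma_p$, its density is $\varphi$, and $\xi$ is a random vector with this law. The *Gaussian width* of a non-empty bounded set $K$ is

$$w(K):=\mathbb E\,\sigma_K(\xi).$$

It is unchanged by translations and by taking the closed convex hull, and $w(K\times K')=w(K)+w(K')$. Considering two-point subsets gives

$$\operatorname{diam}K\le\sqrt{2\pi}\,w(K).\tag{2}$$

For a bounded Lipschitz mapping $V:\mathbb R^p\to\mathbb R^p$, Gaussian integration by parts and the Poincaré inequality [5] read

$$\mathbb E\langle V(\xi),\xi\rangle=\mathbb E\operatorname{div}V(\xi),\qquad \mathbb E|V(\xi)-\mathbb EV(\xi)|^2\le\mathbb E\|DV(\xi)\|_{HS}^2.\tag{3}$$

For a bounded Borel function $g\ge0$ we set

$$P_sg(x):=\mathbb E\,g\big(e^{-s}x+\sqrt{1-e^{-2s}}\,\xi\big),\qquad g^\sharp(x):=\sup_{t>0}\frac1t\int_0^tP_sg(x)\,ds.$$

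The Markov semigroup $(P_s)$ preserves $\gamma_p$, so Hopf's maximal ergodic inequality gives

$$\gamma_p\{g^\sharp>\alpha\}\le \alpha^{-1}\,\mathbb E\,g(\xi)\quad\text{for all }\alpha>0.\tag{4}$$

(See [13, Chapter 1]. The continuous-time form follows from the discrete one for $P_{1/n}$ by Riemann sums and Fatou's lemma.)

A set-valued operator $A$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ for all $(x,a),(x',a')\in\operatorname{gph}A$. Its *$\varepsilon$-enlargement* [8] is

$$A^\varepsilon(x):=\{a:\ \langle a-a',x-x'\rangle\ge-\varepsilon\ \text{ for all }(x',a')\in\operatorname{gph}A\}.$$

A mapping $B:\mathbb R^p\to\mathbb R^p$ is *firmly nonexpansive* if $|B(x)-B(y)|^2\le\langle B(x)-B(y),x-y\rangle$ for all $x,y$. We use three classical facts in $\mathbb R^p$ [7, Chapter II]:

- A monotone operator with range in a closed convex set has a maximal monotone extension with range in that set.
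- A maximal monotone operator with bounded range has domain $\mathbb R^p$.
- If $A$ is maximal monotone, then $J:=(I+A)^{-1}$ and $I-J$ are everywhere defined and firmly nonexpansive.

We say that $A$ is *$M$-calm at $z$, with value $v$*, if

$$|a-v|\le M|x-z|\quad\text{for all }(x,a)\in\operatorname{gph}A.$$

This is a global condition. It forces $A(z)\subset\{v\}$, and it controls the enlargements.

**Lemma 1.1.** *If $\operatorname{dom}A=\mathbb R^p$ and $A$ is $M$-calm at $z$ with value $v$, then*

$$|a-v|\le M|x-z|+2\sqrt{M\varepsilon}\quad\text{for all }x\in\mathbb R^p,\ \varepsilon\ge0,\ a\in A^\varepsilon(x).$$

**Proof.** Take a unit vector $u$, $s>0$ and $a'\in A(x+su)$. Then

$$\langle a-v,u\rangle\le\langle a'-v,u\rangle+\varepsilon/s\le M|x-z|+Ms+\varepsilon/s.$$

Take the infimum over $s$ and the supremum over $u$. □

## 2. Calmness of firmly nonexpansive mappings

At a point of differentiability, a firmly nonexpansive mapping satisfies $|DB(x)u|^2\le\langle DB(x)u,u\rangle$ for all $u$. Summing over an orthonormal basis gives

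$$\|DB(x)\|_{HS}^2\le\operatorname{div}B(x).\tag{5}$$

The next lemma turns a bound on the mean divergence into a pointwise bound.

**Lemma 2.1.** *Let $b$ be bounded and firmly nonexpansive, with $\mathbb E\,b(\xi)=0$, and put $D:=\mathbb E\operatorname{div}b(\xi)$. Suppose that $c,h\in\mathbb R^p$ and $\kappa\ge0$ satisfy $|h|\le1/4$ and*

$$\langle b(x)-c,\,x-h\rangle\ge-\kappa\quad\text{for all }x\in\mathbb R^p.\tag{6}$$

*Then $|c|\le3\kappa+6D+4\sqrt D$.*

**Proof.** Assume $c\ne0$, and set $u:=c/|c|$ and $\omega(x):=1+\sin\langle u,x\rangle$. Then $0\le\omega\le2$, $\mathbb E\,\omega(\xi)=1$, and

$$\mathbb E\,\omega(\xi)\langle u,\xi\rangle=\mathbb E\cos\langle u,\xi\rangle=e^{-1/2}.$$

Multiply (6) by $\omega$ and integrate. Since $e^{-1/2}-1/4>1/3$, we obtain

$$|c|/3\le\mathbb E\,\omega(\xi)\langle c,\xi-h\rangle\le\kappa+\mathbb E\,\omega(\xi)\langle b(\xi),\xi\rangle-\mathbb E\,\omega(\xi)\langle b(\xi),h\rangle.\tag{7}$$

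By (3) and (5), $\mathbb E|b(\xi)|\le\sqrt D$ and $\operatorname{div}b\ge0$. Integration by parts applied to $\omega b$ gives

$$\mathbb E\,\omega(\xi)\langle b(\xi),\xi\rangle=\mathbb E\big[\omega(\xi)\operatorname{div}b(\xi)\big]+\mathbb E\big[\cos\langle u,\xi\rangle\,\langle u,b(\xi)\rangle\big]\le2D+\sqrt D.$$

Since $b$ has mean zero,

$$-\mathbb E\,\omega(\xi)\langle b(\xi),h\rangle=-\mathbb E\big[\sin\langle u,\xi\rangle\,\langle b(\xi),h\rangle\big]\le\sqrt D/4.$$

Substituting these two bounds in (7) proves the lemma. □

From now on $\alpha:=1/40000$, so that $15\alpha+4\sqrt{2\alpha}<1/32$.

**Proposition 2.2.** *Let $B$ be firmly nonexpansive, with range in a bounded set $K$ such that $w(K)\le\alpha$. Then there is a Borel set $\Omega$ with $\gamma_p(\mathbb R^p\setminus\Omega)\le4w(K)/\alpha$ such that, at every $x\in\Omega$, the mapping $B$ is differentiable, $\operatorname{div}B(x)\le\alpha$, and*

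$$|B(y)-B(x)|\le\tfrac12|y-x|\quad\text{for all }y\in\mathbb R^p.\tag{8}$$

**Remark (before the proof).** The average $P_sg(x)$ is centered at $e^{-s}x$. In high dimension this point is far from $x$ on the scale $\sqrt s$. In the monotonicity inequality, however, the displacement is paired only with elements of $K-K$, and this pairing is controlled by $w(K)$.

**Proof.** *Step 1.* Let $d:=\operatorname{div}B$ where $B$ is differentiable, and $d:=0$ elsewhere. This is a bounded non-negative Borel function. By (3),

$$\mathbb E\,d(\xi)=\mathbb E\langle B(\xi),\xi\rangle\le w(K).$$

The function $\sigma_{K-K}$ is non-negative and has mean $2w(K)$. Let $\Omega$ be the set of points $x$ at which $B$ is differentiable and

$$d(x)\le\alpha,\qquad d^\sharp(x)\le\alpha,\qquad\sigma_{K-K}(x)\le\alpha.$$

Rademacher's theorem, Markov's inequality and (4) give the stated bound on its complement.

*Step 2.* Fix $x\in\Omega$ and $y\ne x$, and put $r:=|y-x|$. If $r\ge2\operatorname{diam}K$, then (8) is clear. Otherwise $r<1/8$, by (2).

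Since $d^\sharp(x)\le\alpha$, there is $s\in[16r^2,32r^2]$ with $P_sd(x)\le2\alpha$. Put $\beta:=\sqrt{1-e^{-2s}}$. As $s\le1/2$, we have $s\le\beta^2\le2s$. Consequently

$$4r\le\beta\le8r,\qquad\text{and also}\qquad 1-e^{-s}\le\beta^2.$$

Define

$$m:=\mathbb E\,B(e^{-s}x+\beta\xi),\qquad b(u):=\frac{B(e^{-s}x+\beta u)-m}{\beta}.$$

The mapping $b$ is bounded, firmly nonexpansive and of mean zero. Moreover $\mathbb E\operatorname{div}b(\xi)=P_sd(x)\le2\alpha$.

*Step 3.* Let $y'$ be either $x$ or $y$, and set $h:=(y'-x)/\beta$ and $c:=(B(y')-m)/\beta$. Then $|h|\le1/4$. For any $u\in\mathbb R^p$, writing $x':=e^{-s}x+\beta u$, monotonicity gives

$$\begin{aligned}0&\le\langle B(x')-B(y'),x'-y'\rangle\\&=\beta^2\langle b(u)-c,u-h\rangle+(1-e^{-s})\langle B(y')-B(x'),x\rangle\\&\le\beta^2\big(\langle b(u)-c,u-h\rangle+\alpha\big).\end{aligned}$$

Lemma 2.1 applies with $\kappa=\alpha$ and yields $|c|\le15\alpha+4\sqrt{2\alpha}<1/32$. Thus $B(x)$ and $B(y)$ both lie within $\beta/32$ of $m$, and $|B(y)-B(x)|\le\beta/16\le r/2$. □

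## 3. Calmness of monotone operators

We now pass to arbitrary monotone operators with bounded range. We set $C_0:=2\cdot10^5$, a value that we have not tried to optimize.

**Theorem 3.1.** *Let $A$ be a monotone operator on $\mathbb R^p$ with range in a non-empty bounded set $K$, and let $M>0$. There is a Borel set $G$ with*

$$\gamma_p(\mathbb R^p\setminus G)\le C_0\,\frac{w(K)}M\tag{9}$$

*such that for every $z\in G$ there are a vector $v$ and a matrix $Q$ with the following properties:*

(i) *$A$ is $M$-calm at $z$, with value $v$.*

(ii) *$a-v-Q(x-z)=o(|x-z|)$ as $x\to z$, uniformly in $a\in A(x)$.*

(iii) *$\|Q\|_{HS}\le M$ and $\operatorname{tr}Q\le M$.*

**Proof.** *Step 1.* Put $W:=w(K)/M$. If $W>\alpha$ we may take $G=\emptyset$, so assume $W\le\alpha$.

We subtract a constant vector from $A$, replace $K$ by its closed convex hull, and extend $A$. In this way we may suppose that $0\in K$ and that $A$ is maximal monotone with domain $\mathbb R^p$. Let

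$$J:=(I+A/M)^{-1},\qquad B:=I-J.$$

Then $J$ maps onto $\mathbb R^p$, and $B$ has range in $K/M$, a set of width $W$. Let $\Omega$ be the set given by Proposition 2.2. The Lipschitz image $J(\Omega)$ is Lebesgue measurable, and we take for $G$ a Borel subset of it with the same measure.

*Step 2.* We prove (9). Let $Z:=\{z:\sigma_{K/M}(z)\le1/8\}$. Since $\sigma_{K/M}\ge0$, Markov's inequality gives $\gamma_p(\mathbb R^p\setminus Z)\le8W$.

If $z=J(x)\in Z$, then $x=z+B(x)$, and (2) gives

$$\frac{\varphi(z)}{\varphi(x)}=\exp\Big(\langle z,B(x)\rangle+\tfrac12|B(x)|^2\Big)\le\exp\big(\tfrac18+\pi W^2\big)\le\tfrac65.$$

Because $J$ is onto, $Z\setminus J(\Omega)\subset J(N)$, where $N:=J^{-1}(Z)\setminus\Omega$. Because $J$ is nonexpansive, $|\det DJ|\le1$ almost everywhere. By the area formula,

$$\gamma_p(J(N))\le\int_N\varphi(J(x))\,|\det DJ(x)|\,dx\le\tfrac65\,\gamma_p(N)\le\frac{24W}{5\alpha}=192000\,W.$$

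Adding the two bounds proves (9).

*Step 3.* Let $z=J(y)$ with $y\in\Omega$, and put $v:=MB(y)$. Given $(x,a)\in\operatorname{gph}A$, set $y':=x+a/M$. Then $J(y')=x$ and $B(y')=a/M$. By (8),

$$\frac{|a-v|}M\le\frac12|y'-y|\le\frac12|x-z|+\frac{|a-v|}{2M}.$$

This proves (i), and also shows that $|y'-y|\le2|x-z|$.

*Step 4.* Let $R:=DB(y)$. By (5), $\|R\|_{HS}^2\le\operatorname{tr}R\le\alpha$, so $I-R$ has an inverse of operator norm at most $2$. We have

$$a-v=MR(y'-y)+o(|x-z|),\qquad x-z=(I-R)(y'-y)+o(|x-z|).$$

Hence (ii) holds with

$$Q:=MR(I-R)^{-1}=M\big(R+R^2(I-R)^{-1}\big).$$

Finally $\|Q\|_{HS}\le2M\sqrt\alpha$ and $\operatorname{tr}Q\le M(\operatorname{tr}R+2\|R\|_{HS}^2)\le3M\alpha$, which gives (iii). □

For every $K$, the width is the right quantity in (9), up to an absolute factor.

**Proposition 3.2.** *Let $K$ be non-empty and bounded, and let $\theta<2w(K)$. There is a monotone operator $A$, with domain $\mathbb R^p$ and range in $K$, such that*

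$$\liminf_{M\to\infty}\ M\,\gamma_p\{z:\ A\text{ is not }M\text{-calm at }z\}\ge\theta.$$

**Proof.** Choose a finite set $F\subset K$ with $2w(F)\ge\theta$, and let

$$A(x):=\{a\in F:\langle a,x\rangle=\sigma_F(x)\}.$$

The normal cones $C_a$ at the vertices $a$ of $\operatorname{co}F$ tile $\mathbb R^p$. If $C_a$ and $C_b$ share a facet $\Gamma_{ab}$, the outer unit normal of $C_a$ there is $(b-a)/|b-a|$. By the divergence theorem,

$$w(F)=-\sum_a\int_{C_a}\operatorname{div}(\varphi\,a)\,dx=\sum_{\{a,b\}}|a-b|\int_{\Gamma_{ab}}\varphi\,d\mathcal H^{p-1},$$

where the last sum runs over the pairs sharing a facet.

The operator is not $M$-calm at any point of $C_a\cup C_b$ whose distance to $\Gamma_{ab}$ is less than $|a-b|/M$. Fix a compact subset of the relative interior of each facet. For large $M$, the normal slabs of half-width $|a-b|/M$ over these sets are pairwise disjoint and lie in the corresponding sets $C_a\cup C_b$. Letting $M\to\infty$ and then exhausting the facets, we see that the lower limit is at least $2w(F)$. □

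Applied to the inverse operator, Theorem 3.1 gives an error bound.

**Corollary 3.3.** *Let $A$ be maximal monotone on $\mathbb R^p$ with bounded domain. Let $v_0\in\mathbb R^p$, $\rho,M>0$ and $v:=v_0+\rho\xi$. With probability at least $1-C_0\,w(\operatorname{dom}A)/(\rho M)$, the inclusion $v\in A(z)$ has a unique solution $\bar z$, and*

$$|z-\bar z|\le M\operatorname{dist}(v,A(z))\quad\text{for all }z\in\operatorname{dom}A.\tag{10}$$

*On this event, for every $c>0$ and every starting point, the proximal point iterates $z_{k+1}:=(I+cA)^{-1}(z_k+cv)$ satisfy*

$$|z_{k+1}-\bar z|\le(1+c^2/M^2)^{-1/2}\,|z_k-\bar z|\quad\text{for all }k\ge0.$$

**Proof.** The operator $x\mapsto A^{-1}(v_0+\rho x)$ is monotone, with domain $\mathbb R^p$ and range $\operatorname{dom}A$. Theorem 3.1, with constant $\rho M$, gives (10).

The last assertion follows by the argument of Rockafellar [17]. Since $v+(z_k-z_{k+1})/c\in A(z_{k+1})$, monotonicity and (10) give

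$$|z_k-\bar z|^2\ge|z_{k+1}-\bar z|^2+|z_k-z_{k+1}|^2\ge(1+c^2/M^2)\,|z_{k+1}-\bar z|^2.\qquad\square$$

**Remark 3.4.** The probability in Corollary 3.3 depends on $A$ only through its domain. For an $m\times n$ matrix game the domain is a product of simplices, whose width is at most $\sqrt{2\log m}+\sqrt{2\log n}$, whatever the payoff matrix. Smoothed error bounds for matrix games, polynomial in the dimensions, were obtained in [3]. The models differ: there the matrix is perturbed, whereas here linear terms are added.

## 4. Differentiability of monotone operators in Banach spaces

In this section $(X,\|\cdot\|)$ is a separable Banach space and $\gamma$ is a centered Gaussian measure on $X$. Its Cameron–Martin space $(H,|\cdot|)$ is a separable Hilbert space continuously embedded in $X$. For $a\in X^*$, let $a_H\in H$ represent the restriction of $a$ to $H$.

We write the proof for infinite-dimensional $H$, the other case being simpler. Fix an orthonormal basis $(e_i)$ of $H$. Let $\pi_n$ be the orthogonal projection onto $H_n:=\operatorname{span}\{e_1,\dots,e_n\}$, with $\pi_0:=0$, and put $\pi_n^\perp:=I-\pi_n$.

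If the $\xi_i$ are independent standard normal variables, then $\sum_i\xi_ie_i$ converges almost surely and in $L^1$ to a random vector in $X$ with law $\gamma$ [5, Chapter 3]. Consequently

$$\ell_n:=\mathbb E\Big\|\sum_{i>n}\xi_ie_i\Big\|\to0,\qquad\mathbb E\Big\|\sum_{n<i\le m}\xi_ie_i\Big\|\le\ell_n,\tag{11}$$

the inequality being Jensen's.

**Theorem 4.1.** *Let $A:X\rightrightarrows X^*$ be monotone. For $\gamma$-almost every $z\in\operatorname{int}(\operatorname{dom}A)$ there are $v\in H$ and a linear operator $Q$ on $H$ such that $a_H=v$ for all $a\in A(z)$, and*

$$\sup_{a\in A(z+h)}|a_H-v-Qh|=o(|h|)\qquad(h\in H,\ |h|\to0).\tag{12}$$

*The operator $Q$ is Hilbert–Schmidt, and $Q+Q^*$ is non-negative and of trace class.*

**Proof.** *Step 1.* We may suppose that $A$ is maximal monotone. It is locally bounded on the interior of its domain [16, Theorem 2.28]. By separability it suffices to consider an open ball $U\subset\operatorname{dom}A$ on which all values of $A$ have norm at most some $L$.

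Over $U$ the graph is norm$\times$weak$^*$ closed, and the values lie in a weak$^*$ compact metrizable ball. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection $a(\cdot)$ of $A$ on $U$. The mapping $F(x):=a(x)_H$ is then Borel from $U$ to $H$.

*Step 2.* Let $V_n$ be the countable set of finite rational combinations of the $e_i$ with $i>n$. For $n\ge0$ and $M>0$, consider the Borel set

$$G(n,M):=\{z\in U:\ |\pi_n^\perp(F(z+h)-F(z))|\le M|h|\ \text{ whenever }h\in V_n,\ z+h\in U\}.$$

We claim that

$$\gamma(U\setminus G(n,M))\le C_0L\ell_n/M.\tag{13}$$

The set $G(n,M)$ is the decreasing intersection, over $m>n$, of the sets defined in the same way with $\pi_m-\pi_n$ in place of $\pi_n^\perp$ and with $h\in V_n\cap H_m$. Put $E:=\operatorname{span}\{e_{n+1},\dots,e_m\}$. For fixed $y\in X$, the mapping

$$u\mapsto(\pi_m-\pi_n)F(y+u),\qquad u\in E,\ y+u\in U,$$

is monotone in $E$. Its values lie in a set with support function at most $L\|\cdot\|$, hence of width at most $L\ell_n$ by (11). We apply Theorem 3.1(i), integrate over the coordinates $\xi_i$ with $i\notin(n,m]$, and let $m\to\infty$. This proves (13).

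The inequality defining $G(n,M)$ extends to all increments and all values:

$$|\pi_n^\perp(a_H-F(z))|\le M|h|\quad\text{if }z\in G(n,M),\ h\in H_n^\perp,\ z+h\in U,\ a\in A(z+h).\tag{14}$$

Indeed, take a unit vector $u\in H_n^\perp$, a small $s>0$, and $g_j\in V_n$ converging to $h+su$. For large $j$, monotonicity gives

$$\langle a_H-F(z),g_j-h\rangle\le\langle F(z+g_j)-F(z),g_j-h\rangle\le M|g_j|\,|g_j-h|.$$

Let $j\to\infty$, divide by $s$, and let $s\to0$.

By (11) and (13), almost every $z\in U$ has these two properties:

(a) $z\in G(0,M)$ for some positive integer $M$.

(b) For every $\eta>0$ there is $n$ with $z\in G(n,\eta)$.

*Step 3.* We show that almost every $z\in U$ also has the following properties, which define Borel sets:

(c) For each $g\in V_0$, the quotient $(F(z+\tau g)-F(z))/\tau$ has a norm limit $Qg$ as $\tau\to0$ through the rationals, and $Q$ is additive on $V_0$.

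(d) $\sum_{i,j}\langle Qe_j,e_i\rangle^2<\infty$ and $\sum_i\langle Qe_i,e_i\rangle<\infty$.

Fix $n$, $M$ and $y\in X$. By (14), the mapping $F(y+\cdot)$ is $M$-Lipschitz on

$$S:=\{u\in H_n:\ y+u\in G(0,M)\}.$$

By Kirszbraun's theorem it has an $M$-Lipschitz extension $\widetilde F:H_n\to H$. By Rademacher's theorem for Hilbert-valued mappings, $\widetilde F$ is differentiable almost everywhere (see [4] for both theorems).

Let $u\in S$ be a density point of $S$ at which $\widetilde F$ is differentiable. As $u'\to u$ in $H_n$, there are points $u''\in S$ with $|u'-u''|=o(|u'-u|)$. Applying (14) at $y+u''$ gives

$$|F(y+u')-\widetilde F(u')|\le2M|u'-u''|.$$

So $F(y+\cdot)$ is differentiable at $u$ as a mapping from $H_n$ to $H$. Fubini's theorem, for all $n$ and all integers $M$, proves (c).

By (a) and (c), $Q$ extends to a linear operator on $H$ of norm at most $M$, and $\langle Qh,h\rangle\ge0$ by monotonicity. Now apply Theorem 3.1(ii)–(iii) on the slices parallel to $H_m$, as in Step 2. Outside a subset of $U$ of measure at most $C_0L\ell_0/M'$, we have

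$$\sum_{i,j\le m}\langle Qe_j,e_i\rangle^2\le (M')^2,\qquad\sum_{i\le m}\langle Qe_i,e_i\rangle\le M'.$$

Both sums increase with $m$. Letting $m\to\infty$ and then $M'\to\infty$ proves (d), and with it the last assertion of the theorem.

*Step 4.* Fix $z$ satisfying (a)–(d), and put $v:=F(z)$. By (14), $a_H=v$ for all $a\in A(z)$. To prove (12), take positive rationals $\tau_k\to0$, vectors $h_k\in H$ with $|h_k|\le1$, and $a^k\in A(z+\tau_kh_k)$. Put

$$b_k:=(a^k_H-v)/\tau_k.$$

It suffices to show that $b_k-Qh_k\to0$ along a subsequence. By (14), $|b_k|\le M$. We may therefore assume that $h_k\rightharpoonup h$, $b_k\rightharpoonup b$ and $|b_k-b|\to\delta$. We first prove that $\delta=0$.

Fix $R,\eta>0$, take $n$ as in (b), and set

$$u_k:=R\,\pi_n^\perp(b_k-b),\qquad c_k:=\frac{F(z+\tau_ku_k)-v}{\tau_k}.$$

Since $\pi_n$ has finite rank,

$$u_k\rightharpoonup0,\qquad|u_k|\to R\delta,\qquad\langle b_k,u_k\rangle\to R\delta^2.$$

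By (14), the sequence $(c_k)$ is bounded and $|\pi_n^\perp c_k|\le\eta|u_k|$. In particular $\langle c_k,u_k\rangle\le\eta|u_k|^2$. Pass to a subsequence with $c_k\rightharpoonup c$.

For $g\in V_0$ put $q_k:=(F(z+\tau_kg)-v)/\tau_k$, so that $q_k\to Qg$ in norm. Taking limits in $\langle c_k-q_k,u_k-g\rangle\ge0$ gives

$$\langle c,g\rangle\le\eta R^2\delta^2+M|g|^2.$$

By density this holds for $g=c/(2M)$, whence $|c|\le2\sqrt{M\eta}\,R\delta$. As $\pi_nc_k\to\pi_nc$, it follows that

$$\limsup_k|c_k|\le(2\sqrt{M\eta}+\eta)R\delta.$$

Now we take limits in $\langle b_k-c_k,h_k-u_k\rangle\ge0$ and obtain

$$R\delta^2\le M+\eta R^2\delta^2+(2\sqrt{M\eta}+\eta)R\delta.$$

Letting $\eta\to0$ and then $R\to\infty$ gives $\delta=0$.

Thus $b_k\to b$ in norm. Taking limits in $\langle b_k-q_k,h_k-g\rangle\ge0$ gives $\langle b-Qg,h-g\rangle\ge0$ for all $g\in V_0$, and hence for all $g\in H$. Choosing $g=h+su$ with $u\in H$, and letting $s\to0$ from either side, we get $b=Qh$. Finally $Q$ is compact by (d), so $Qh_k\to Qh$. Hence $b_k-Qh_k\to0$. □

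**Remark 4.2.** The error in (12) is measured in $H$. We make no assertion about the norm of $X^*$. Some restriction on the increments is necessary, in view of the examples in [6] and [22].

We close this section with an Alexandrov theorem for saddle functions.

**Corollary 4.3.** *For $i=1,2$, let $\mu_i$ be a centered Gaussian measure on a separable Banach space $X_i$, with Cameron–Martin space $E_i$, and let $U_i\subset X_i$ be open and convex. Let $\Lambda:U_1\times U_2\to\mathbb R$ be continuous and convex-concave. Then for $\mu_1\otimes\mu_2$-almost every $z\in U_1\times U_2$ there is a continuous polynomial $\mathcal P$ of degree at most two on $E_1\times E_2$ such that*

$$\Lambda(z+h)=\mathcal P(h)+o(|h|^2)\qquad(h\in E_1\times E_2,\ |h|\to0).$$

**Proof.** The operator $\partial_1\Lambda\times\partial_2(-\Lambda)$ is monotone, with domain $U_1\times U_2$. Let $v=(v_1,v_2)$ and $Q=(Q_{ij})$ be given by Theorem 4.1 at $z$. We integrate (12) along the segment from $z$ to $z+(h_1,0)$, and then along the segment from there to $z+h$. This gives

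$$\Lambda(z+h)-\Lambda(z)=\langle v_1+\tfrac12Q_{11}h_1,h_1\rangle-\langle v_2+Q_{21}h_1+\tfrac12Q_{22}h_2,h_2\rangle+o(|h|^2).\qquad\square$$

## 5. Multipliers of the supremum of convex functions

We return to a non-empty family $\{f_t:t\in T\}$ of proper lsc convex functions on $\mathbb R^p$, with supremum $f$. Fix a bounded family $\Psi=\{\psi_t:t\in T\}\subset\mathbb R^q$. We perturb the levels of the functions by setting

$$\Phi(x,y):=\sup_{t\in T}\{f_t(x)+\langle\psi_t,y\rangle\},\qquad y\in\mathbb R^q.$$

The problem with data $(v,y)$ is to minimize $\Phi(\cdot,y)-\langle v,\cdot\rangle$.

An *$\varepsilon$-certificate for $(v,y)$* is a pair $(z,\lambda)$, where $z\in\operatorname{dom}f$ and $\lambda$ is a finitely supported probability on $T$, such that

$$f_t(z)+\langle\psi_t,y\rangle\ge\Phi(z,y)-\varepsilon\ \text{ whenever }\lambda_t>0,\qquad v\in\sum_{\lambda_t>0}\lambda_t\,\partial_\varepsilon f_t(z)+\mathrm N_{\operatorname{dom}f}(z).$$

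The *moment vector* of $\lambda$ is $m(\lambda):=\sum_t\lambda_t\psi_t$.

Formula (1) says that $z$ solves the problem with data $(v,y)$ if and only if, for every $\varepsilon>0$, there is an $\varepsilon$-certificate $(z,\lambda^\varepsilon)$ for some $(v',y)$ with $|v'-v|\le\varepsilon$.

**Proposition 5.1.** *Assume that $\operatorname{dom}f$ is non-empty and bounded. Let $\rho,M>0$ and $(v,y):=(v_0,y_0)+\rho\xi$, where $(v_0,y_0)$ is fixed and $\xi$ is standard Gaussian in $\mathbb R^{p+q}$. With probability at least*

$$1-C_0\,\frac{w(\operatorname{dom}f)+w(\Psi)}{\rho M},$$

*the problem with data $(v,y)$ has a unique solution $\bar z$, and there is $\bar m\in\overline{\operatorname{co}}\,\Psi$ with the following property. For all $\varepsilon\ge0$, all $(v',y')$, and every $\varepsilon$-certificate $(z,\lambda)$ for $(v',y')$,*

$$\big|(z,m(\lambda))-(\bar z,\bar m)\big|\le M\,\big|(v',y')-(v,y)\big|+2\sqrt{2M\varepsilon}.\tag{15}$$

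*In particular, any multipliers $\lambda^\varepsilon$ supplied by (1) as above satisfy $|m(\lambda^\varepsilon)-\bar m|\le M\varepsilon+2\sqrt{2M\varepsilon}$.*

**Proof.** *Step 1.* The function $\Phi$ is proper, lsc and convex, with domain $\operatorname{dom}f\times\mathbb R^q$. Consider the partial inverse [19] of its subdifferential,

$$\mathcal S(v',y'):=\{(z,m):\ (v',m)\in\partial\Phi(z,y')\}.$$

Exchanging the first primal and dual variables preserves the monotonicity pairing, so $\mathcal S$ is maximal monotone.

Since $\Phi(z,y'+k)\le\Phi(z,y')+\sigma_\Psi(k)$ for all $k$, the range of $\mathcal S$ lies in $\operatorname{dom}f\times\overline{\operatorname{co}}\,\Psi$. This set is bounded and has width $w(\operatorname{dom}f)+w(\Psi)$. Hence $\operatorname{dom}\mathcal S=\mathbb R^{p+q}$.

By Theorem 3.1, rescaled as in Corollary 3.3, with the stated probability $\mathcal S$ is $M$-calm at $(v,y)$. Let $(\bar z,\bar m)$ be its value there. Then $v\in\partial\Phi(\cdot,y)(\bar z)$, so $\bar z$ is a solution.

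*Step 2.* Let $(z,\lambda)$ be an $\varepsilon$-certificate for $(v',y')$. Write $v'=\sum_t\lambda_ta_t+\nu$, with $a_t\in\partial_\varepsilon f_t(z)$ and $\nu\in\mathrm N_{\operatorname{dom}f}(z)$. For $x\in\operatorname{dom}f$ and $k\in\mathbb R^q$,

$$\begin{aligned}\Phi(x,y'+k)&\ge\sum_t\lambda_t\big(f_t(z)+\langle a_t,x-z\rangle-\varepsilon+\langle\psi_t,y'+k\rangle\big)\\&\ge\Phi(z,y')+\langle v',x-z\rangle+\langle m(\lambda),k\rangle-2\varepsilon.\end{aligned}$$

Thus $(v',m(\lambda))\in\partial_{2\varepsilon}\Phi(z,y')$. Adding this inequality to the subgradient inequality at an arbitrary point of the graph of $\partial\Phi$, we find that $(z,m(\lambda))\in\mathcal S^{2\varepsilon}(v',y')$. Lemma 1.1 now gives (15).

Finally, by (1) and (15), every solution lies within $M\varepsilon+2\sqrt{2M\varepsilon}$ of $\bar z$ for all $\varepsilon>0$. So the solution is unique. □

**Remark 5.2.** No topology on $T$ and no qualification condition are used. The domain may have empty interior, and $\bar z$ may lie on its boundary.

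If $T$ has $N$ elements and the $\psi_t$ are the unit vectors of $\mathbb R^N$, then $m(\lambda)=\lambda$ and $w(\Psi)\le\sqrt{2\log N}$. In this case (15) controls the multipliers themselves. For $N\ge2$ and $0<\delta<1$, it holds with probability at least $1-\delta$ for

$$M=C_0\,\frac{w(\operatorname{dom}f)+\sqrt{2\log N}}{\rho\,\delta}.$$

Our last example shows why general monotone operators are needed, and why the perturbation cannot be dropped.

**Example 5.3.** Let $p=q=1$ and $T=\{-1,1\}$. Take $\psi_t:=t$ and $f_t(x):=tx+\mathrm I_{[-1,1]}(x)$, where $\mathrm I$ denotes the indicator function. Then $\Phi(x,y)=|x+y|+\mathrm I_{[-1,1]}(x)$, and

$$\mathcal S(v,y)=\{(-y,v)\}\quad\text{for }|v|<1,\ |y|<1.$$

So $\mathcal S$ is locally a rotation through a right angle, and it is not a subdifferential.

Next, let the family consist of the single function $x^4+\mathrm I_{[-1,1]}(x)$. For $v=0$ the solution is $0$, while the point $\varepsilon^{1/4}$ has an $\varepsilon$-certificate for every $\varepsilon\le1$. At these exceptional data (15) fails for every $M$.
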